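\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\prb}[1]{\textnormal{\scshape #1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\title{Computing dissimilar pairs of rankings via \prb{2SAT}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two solutions offer a real choice only if they have little in common.
Gima et al.\ showed that finding two solutions of a $2$CNF formula that agree on at most $s$ variables is fixed-parameter tractable.
We study the same question for \emph{rankings} of $n$ elements under precedence and consecutiveness constraints.
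We count the pairs that the two rankings order in the same way, except those that the precedence constraints already order in that way.
Such rankings are described by $2$CNF formulas only if transitivity is left out.
Our main theorem states that leaving it out changes the optimum by a factor of at most $99$.
This gives randomized $O(\sqrt{\log n})$-approximation algorithms for our problem, for making a poset two-dimensional by adding the fewest comparabilities, and for two-layer crossing minimization.
For linear extensions of a single poset, we also show that the problem is as hard to approximate as \prb{Min UnCut} and that its exact version is fixed-parameter tractable.
A simpler form of our rounding gives a randomized $O(\sqrt{\log n})$-approximation for \prb{Minimum Linear Arrangement}.
\end{abstract}

\section{Introduction}
The study of \emph{diverse solutions} asks for several solutions that are far from each other, so that a user can choose among them by criteria that the model does not express~\cite{Baste}.
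For Boolean formulas, Gima et al.~\cite{Gima} and Misra, Mittal, and Rai~\cite{Misra} considered the most demanding form of this request: two satisfying assignments that differ on all but $s$ variables.
Gima et al.\ call this problem \prb{Dissimilar Pair of Solutions}, and they found a sharp change between clauses of size two and three.

\begin{theorem}[\cite{Gima}]
\prb{Dissimilar Pair of Solutions} can be solved in time $2.3146^s n^{O(1)}$ on $2$CNF formulas with $n$ variables.
On monotone $3$CNF formulas it is NP-complete already for $s=0$.
\end{theorem}

Many solutions from which one wants to choose, such as schedules and layouts, are \emph{rankings}, that is, linear orders (see~\cite{Arrighi} for diversity in rank aggregation).
A ranking is encoded by one Boolean variable for each pair of elements, and the Hamming distance then becomes the Kendall tau distance.
In this encoding, precedence and consecutiveness constraints are $2$CNF.
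Transitivity, however, is a not-all-equal constraint on three literals, which is the very constraint behind the hardness result above.
We ask how much of the tractability of $2$CNF formulas survives it.

A \emph{constraint system} $\Sigma=(P,\mathcal B)$ on an $n$-element set $V$ consists of a strict partial order $P$ and a family $\mathcal B$ of subsets of $V$, called \emph{blocks}.
A ranking \emph{satisfies} $\Sigma$ if it extends $P$ and every block is an interval in it.
Given two systems $\Sigma_i=(P_i,\mathcal B_i)$, we call a pair of elements \emph{fixed} if it is comparable in $P_1\cap P_2$.
A \emph{clash} of two rankings is a pair that is not fixed and is ordered in the same way by both.

\begin{tcolorbox}
\begin{description}\setlength{\itemsep}{0pt}
\item[Problem.] \prb{Dissimilar Pair of Rankings}
\item[Input.] Two satisfiable constraint systems $\Sigma_1,\Sigma_2$ on $V$.
\item[Parameter.] $s$
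\item[Task.] Decide whether some rankings $L_1,L_2$ satisfying $\Sigma_1,\Sigma_2$, respectively, have at most $s$ clashes.
\end{description}
\end{tcolorbox}

We write $\opt$ for the minimum number of clashes, and approximation ratios refer to this minimum.
The case $\Sigma_1=\Sigma_2=(P,\emptyset)$ is called \prb{Dissimilar Pair of Linear Extensions}.
Here $\opt$ is the number of incomparable pairs minus the \emph{linear extension diameter} of Felsner and Reuter~\cite{FR}, which is NP-hard to compute~\cite{BM}.
Equivalently, $\opt$ is the least number of comparabilities that must be added to $P$ to obtain an order of dimension at most two.
In this form the problem arises in graph drawing~\cite{KT,DHS}.
We know of no earlier approximation guarantee or fixed-parameter algorithm for this minimization problem.

If we drop transitivity, rankings become tournaments that satisfy a $2$CNF formula $\varphi_\Sigma$ (see Section~\ref{sec:prelim}).
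Let $\opt_2$ be the minimum number of clashes of two tournaments satisfying $\varphi_{\Sigma_1}$ and $\varphi_{\Sigma_2}$.
Our main result is the following.

\begin{theorem}\label{thm:main}
Every instance of \prb{Dissimilar Pair of Rankings} satisfies $\opt_2\le\opt\le 99\,\opt_2$.
Moreover, given tournaments that satisfy $\varphi_{\Sigma_1},\varphi_{\Sigma_2}$ and have $k$ clashes, one can find in expected polynomial time rankings that satisfy $\Sigma_1,\Sigma_2$ and have at most $100k$ clashes.
\end{theorem}

\begin{table}
\centering
\caption{Results of this paper. The approximation algorithms are randomized, and polynomial factors in running times are omitted.}\label{tab}
\smallskip
{\renewcommand{\arraystretch}{1.2}\small
\begin{tabular}{|l|l|l|}\hline
 & Ratio in polynomial time & Parameterized by $s$\\\hline
Two constraint systems & $O(\sqrt{\log n})$ (Cor.~\ref{cor:alg}) & ratio $100$ in time $2.3146^s$ (Cor.~\ref{cor:alg})\\\hline
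Linear extensions of one poset & $O(\sqrt{\log n})$ (Cor.~\ref{cor:alg}), & exact FPT (Thm.~\ref{thm:fpt})\\
 & \prb{Min UnCut}-hard (Thm.~\ref{thm:hard}) & \\\hline
Two-layer crossing minimization & $O(\sqrt{\log n})$ (Cor.~\ref{cor:cross}) & \\\hline
\prb{Minimum Linear Arrangement} & $O(\sqrt{\log n})$ (Thm.~\ref{thm:mla}) & \\\hline
\end{tabular}}
\end{table}

Table~\ref{tab} lists our results.
Theorem~\ref{thm:main} transfers the algorithms for $2$CNF formulas to rankings at the price of a constant factor.
Some loss is unavoidable, as $\opt_2<\opt$ can occur even for a single poset.
For a single poset we nevertheless obtain an exact fixed-parameter algorithm, whose dependence on $s$ is computable but very large.
We also show that a ratio of $o(\sqrt{\log n})$ for this case would give such a ratio for \prb{Min UnCut}.

The method applies to two classical layout problems as well.
For two-layer crossing minimization, logarithmic ratios were known for a restricted class of bipartite graphs~\cite{SSSV}; our ratio holds for all bipartite graphs.
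For \prb{Minimum Linear Arrangement}, the best ratio known to us was $O(\sqrt{\log n}\log\log n)$, due to Charikar et al.~\cite{CHKR} and Feige and Lee~\cite{FL}.

\paragraph{Related work.}
For one poset, the equivalence of $\opt=0$ and $\opt_2=0$ is a classical theorem of Doignon, Ducamp, and Falmagne~\cite{DDF}, and Theorem~\ref{thm:main} is a quantitative version of it.
D\"urrschnabel, Hanika, and Stumme~\cite{DHS} use the relaxation, in the form of an odd cycle transversal problem, as a heuristic.
The pivot operation that we use is not new.
Ailon, Charikar, and Newman~\cite{ACN} analyzed random pivoting in a tournament by charging to triangles.
Amb\"uhl and Mastrolilli~\cite{AM} averaged over pivots to show that transitivity is redundant in single-machine scheduling, and our Lemma~\ref{lem:submod} adapts their argument.
For two rankings, a random pivot can increase the number of clashes on average.
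Our new ingredient is a rule that stops some elements from becoming pivots, together with its analysis.
The exact algorithm follows the recursive understanding scheme of~\cite{KTh,CCHPP}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Tournaments and formulas.}
We take one variable for each pair of elements of $V$, with literals $x_{uv}=\neg x_{vu}$.
An assignment is then a tournament, in which $u\to v$ means that $x_{uv}$ is true.
We let $\In(v)=\{u:u\to v\}$, and we identify rankings with transitive tournaments.
For $\Sigma=(P,\mathcal B)$, the formula $\varphi_\Sigma$ has the clauses
\begin{itemize}\setlength{\itemsep}{0pt}
\item $x_{uv}$ and $x_{zu}\Rightarrow x_{zv}$, for all $u<_P v$ and $z\notin\{u,v\}$;
\item $x_{zu}\Rightarrow x_{zv}$, for all $B\in\mathcal B$, $u,v\in B$, and $z\notin B$.
\end{itemize}
The first group says exactly that every set $\In(z)$ is a down-set of $P$.
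A ranking satisfies $\varphi_\Sigma$ if and only if it satisfies $\Sigma$, so $\opt_2\le\opt$.
Two tournaments \emph{disagree} on a pair if they direct it in opposite ways.
Thus every pair is fixed, disagreeing, or a clash.
A fixed pair lies in no cyclic triangle of a tournament satisfying $\varphi_{\Sigma_1}$ or $\varphi_{\Sigma_2}$.

\paragraph{Algorithms for $2$CNF formulas.}
We use two known algorithms.
First, given hard and soft clauses of size at most two, one can find an assignment that satisfies all hard clauses and violates at most $s$ soft clauses, or report that there is none, in time $2.3146^s$ times a polynomial~\cite{Gima,LNRRS}.
Second, minimizing the number of violated clauses of a $2$CNF formula with $N$ variables (\prb{Min 2CNF Deletion}) has a randomized polynomial-time $O(\sqrt{\log N})$-approximation~\cite{ACMM}.

\paragraph{Pivots and segments.}
To \emph{pivot} a tournament at $w$ is to direct every pair $y,z$ with $y\to w\to z$ as $y\to z$.
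This reverses exactly the arcs opposite to $w$ in cyclic triangles.
The set $\In(w)$ does not change, and for $z\ne w$,
\begin{equation}\label{eq:pivot}
\In(z)\text{ becomes }
\begin{cases}\In(z)\cap\In(w)&\text{if }z\to w,\\ \In(z)\cup\In(w)&\text{if }w\to z.\end{cases}
\end{equation}

\begin{lemma}\label{lem:preserve}
If a tournament satisfies $\varphi_\Sigma$, then it still does after a pivot.
\end{lemma}
\begin{proof}
Down-sets are closed under union and intersection, so \eqref{eq:pivot} handles the first group of clauses.
Let $B$ be a block and let $w$ be the pivot.
If $w\in B$, no arc between $B$ and $V\setminus B$ changes, since no cyclic triangle has exactly two vertices in $B$.
If $w\notin B$, the new arc between $u\in B$ and $z\notin B$ depends only on the old arcs among $u,z,w$, and these are the same for all $u\in B$.
\end{proof}

Along a sequence of pivots we maintain an ordered partition of $V$ into \emph{segments}, starting with the single segment $V$.
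A pivot at $w$ replaces the segment $A\ni w$ by $A\cap\In(w)$, $\{w\}$, and the rest of $A$, in this order.
By induction, all arcs between different segments point forward.
Hence a pivot changes arcs only inside its own segment, and once every element has been a pivot, the tournament is a ranking.
When we pivot two tournaments, each has its own segments.

\begin{lemma}\label{lem:safe}
Let $T_1,T_2$ satisfy $\varphi_{\Sigma_1},\varphi_{\Sigma_2}$, and suppose that neither $\{w,y\}$ nor $\{w,z\}$ is a clash.
Pivot both tournaments at $w$.
If $\{w,y,z\}$ was a cyclic triangle in one of them, then they now disagree on $\{y,z\}$.
Otherwise $\{y,z\}$ is unchanged in both.
\end{lemma}
\begin{proof}
Only the first case needs a proof.
Say $y\to w\to z\to y$ in $T_1$.
None of these pairs is fixed, so $z\to w\to y$ in $T_2$.
After the pivot, $y\to z$ in $T_1$ and $z\to y$ in $T_2$.
\end{proof}

\section{Hardness for linear extensions}\label{sec:hard}
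We start with two limits on what can be achieved.
In \prb{Min UnCut}, one colors the vertices of a graph with two colors so as to minimize the number of monochromatic edges.

\begin{theorem}\label{thm:hard}
Let $\rho$ be nondecreasing.
A polynomial-time $\rho(n)$-approximation for \prb{Dissimilar Pair of Linear Extensions} gives a polynomial-time $2\rho(N^{O(1)})$-approximation for \prb{Min UnCut} on $N$-vertex graphs.
\end{theorem}
\begin{proof}
Consider a graph on $\{1,\dots,N\}$ with $m$ edges and optimum $k$.
We may assume that $k\ge1$.
Let $M=m^2$.
\emph{Level} $i$ of our poset consists of two mutually incomparable chains $A_i$ and $B_i$ with $M$ elements each, and it lies below level $j$ for all $j>i$.
For each edge $e=\{i,j\}$ with $i<j$, add an element $e$ that lies above $A_i$ and all lower levels, and below $B_j$ and all higher levels.
Taking the transitive closure adds relations only between edge elements.

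Given a coloring, list the levels in increasing order in both rankings.
Put $A_i$ before $B_i$ in $L_1$ if $i$ has the first color and after $B_i$ otherwise, and do the opposite in $L_2$.
Insert $e=\{i,j\}$ just after $A_i$ in the ranking where $A_i$ precedes $B_i$, and just before $B_j$ in the other ranking.
If $e$ is bichromatic, it clashes with no element of a level.
Otherwise the level elements it clashes with are those of $A_j$.
Hence $\opt\le Mk+\binom m2\le 2Mk$.

Conversely, let two linear extensions have $s$ clashes.
Choose $a_i\in A_i$ and $b_i\in B_i$ uniformly and independently, and color $i$ by the order of $a_i,b_i$ in $L_1$.
Let $e=\{i,j\}$ with $i<j$, and suppose that none of $\{a_i,b_i\}$, $\{e,b_i\}$, $\{e,a_j\}$, $\{a_j,b_j\}$ is a clash.
One ranking has $b_i<a_i<e$.
The other then has $e<b_i<a_j$, so the first has $a_j<e<b_j$.
Thus $e$ is bichromatic.
A clash between an edge element and a level element is selected with probability $1/M$ and affects one edge.
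A clash inside a level is selected with probability $1/M^2$ and affects at most $m$ edges.
So the expected number of monochromatic edges is at most $s/M$.
The method of conditional expectations finds a coloring at least this good.
\end{proof}

A constant ratio is therefore impossible in polynomial time under the Unique Games Conjecture~\cite{Khot}, unless $\mathrm P=\mathrm{NP}$.
A recent preprint~\cite{OAI} announces the required hardness of \prb{Min UnCut} without that conjecture.

Next we show that the relaxation is not exact.
In all experiments reported in~\cite{DHS}, solving it once gave an optimal two-dimensional extension, and it was asked there whether this always happens.

\begin{proposition}\label{prop:gap}
There is an instance of \prb{Dissimilar Pair of Linear Extensions} with $\opt_2\le6$ and $\opt\ge7$.
\end{proposition}
\begin{proof}
Take an element $a$ and two chains $b_1<b_2<b_3$ and $c_1<c_2<c_3$, and let
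\[(z_1,\dots,z_7)=(c_1,b_1,b_2,a,c_2,c_3,b_3).\]
Add a chain $\ell_1<\dots<\ell_7$ and an element $r$, with $\ell_i<z_j$ for $i<j$ and $z_j<r$ for all $j$, and take the transitive closure.
Then replace each of the eight added elements by a chain of $13$ copies.

Let $T_2$ be the ranking $z_1,\ell_1,\dots,z_6,\ell_6,z_7,r,\ell_7$.
Let $T_1$ follow the poset, put all $\ell_i$ first and $r$ last, and have $a\to b_i\to c_j\to a$ for all $i,j$.
Both satisfy the formula.
Their clashes are $\{a,b_3\}$, $\{a,c_1\}$, and the four pairs between $\{b_1,b_2\}$ and $\{c_2,c_3\}$.

Suppose that two linear extensions have at most six clashes.
Each added element has a copy that lies in no clash, and we use these copies.
By symmetry, $r$ precedes $\ell_7$ in $L_2$, and hence so does every $z_j$.
Then $\ell_j\le\ell_7<z_j$ in $L_1$, so $z_j<\ell_j<z_{j+1}$ in $L_2$ for $j\le 6$.

It follows that $a$ clashes with at least one $b_i$, and with exactly one only if $a$ precedes all $b_i$ in $L_1$.
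Likewise $a$ clashes with at least one $c_j$, and with exactly one only if it follows all $c_j$ in $L_1$.
Let $k_i$ be the number of elements $c_j$ before $b_i$ in $L_1$, so that $k_1\le k_2\le k_3$.
For $i\le 2$, the element $b_i$ clashes with $2,3,2,1$ of the $c_j$ when $k_i=0,1,2,3$, respectively, while $b_3$ clashes with $k_3$ of them.
The total is at least four, with equality only if all $b_i$ precede all $c_j$.
The three equality conditions form a cycle in $L_1$, a contradiction.
\end{proof}

\section{Constant-factor rounding for \prb{Dissimilar Pair of Rankings}}\label{sec:round}
In this section we prove Theorem~\ref{thm:main}.
Let $T_1,T_2$ satisfy $\varphi_{\Sigma_1},\varphi_{\Sigma_2}$.
Let $F$ be their initial set of clashes, viewed as a graph on $V$, and let $d_v$ be the degree of $v$ in $F$.
Neither $F$ nor the degrees are updated later.

We pivot both tournaments at the same elements in a random order.
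The difficulty is a cyclic triangle with exactly one clash: one of its vertices removes that clash, while each of the other two creates a new one.
We restore the balance by barring the neighbors of a pivot from becoming pivots until the very end.

The procedure runs in continuous time.
Every element starts \emph{live} and has an independent exponential clock of rate $1$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(1)] When the clock of a live element $w$ rings, pivot both tournaments at $w$.
Then $w$ becomes \emph{used}, and all its live neighbors in $F$ become \emph{dead}.
We say that $w$ \emph{kills} them.
\item[(2)] An element $v$ with $d_v>0$ that is still live at its \emph{deadline} $1/d_v$ becomes dead.
\item[(3)] When no live element remains, pivot both tournaments at the dead elements in any order.
\end{itemize}
By Lemma~\ref{lem:preserve}, the output is a pair of rankings satisfying $\Sigma_1$ and $\Sigma_2$.
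With probability one, no clock rings at the same time as another clock or a deadline.

A pair becomes \emph{lost} when both of its elements have died, provided that they shared a segment of $T_1$ or of $T_2$ just before the later death.
Since segments are only refined, two dead elements in a common segment form a lost pair.
In particular, step~(3) changes only lost pairs.
We will pay for every lost pair, and we first bound the other clashes.

\begin{lemma}\label{lem:potential}
The expected number of clashes in the output that are not lost is at most $2|F|$.
\end{lemma}
\begin{proof}
Throughout steps (1) and (2), every clash between two live elements belongs to $F$.
Indeed, if $y$ and $z$ are live after a pivot at $w$, then they are not neighbors of $w$ in $F$.
By induction, neither $\{w,y\}$ nor $\{w,z\}$ was a clash, so by Lemma~\ref{lem:safe} the pivot does not turn $\{y,z\}$ into a clash.

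Give each current clash weight $2$ if both of its elements are live, weight $0$ if it is lost, and weight $1$ otherwise.
The total weight starts at $2|F|$, and it suffices to show that its expectation never increases.
The weight of an existing clash never increases, so we only need to pay for new clashes.

Suppose that, in the current state, a pivot at the live element $w$ would create a clash $\{y,z\}$ of positive weight.
Then $\{w,y,z\}$ is a cyclic triangle in one tournament.
So $y$ and $z$ share a segment, and neither is used.
The pair would not be lost, so one of its elements, say $z$, would remain live.
Thus $\{w,z\}\notin F$, and $\{w,z\}$ is not a clash.
By Lemma~\ref{lem:safe}, $\{w,y\}$ is a clash.
Hence $y$ is dead already or would be killed by $w$, and the new clash would have weight $1$.

Now consider a pivot at $z$ in the same state.
Neither $\{z,w\}$ nor $\{z,y\}$ is a clash, so by Lemma~\ref{lem:safe} this pivot would remove the clash $\{w,y\}$.
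We charge the creation of $\{y,z\}$ by $w$ to the removal of $\{w,y\}$ by $z$.
This removal is charged at most once for each live element of $\{w,y\}$, hence at most as many times as the weight of $\{w,y\}$.
All live clocks ring at the same rate, so weight is removed at least as fast as it is created, in expectation.
\end{proof}

To count lost pairs, fix one of the two tournaments.
For any element $v$, let $\lambda_v(t)$ be the number of live elements other than $v$ in the segment of $v$ just before time $t$.

\begin{lemma}\label{lem:decay}
Conditioned on any state of the procedure at time $t$, we have $\E[\lambda_v(t+h)]\le 4/h$ for all $h>0$.
\end{lemma}
\begin{proof}
The function $\lambda_v$ never increases.
Suppose that its current value is $m=a+b$, where $a$ counts in-neighbors and $b$ counts out-neighbors of $v$.
A pivot at any of these $m$ elements removes that element from the count.
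Moreover, let $y\to z$ be two of them.
If both are out-neighbors of $v$, then a pivot at $y$ separates $z$ from $v$.
If both are in-neighbors, then a pivot at $z$ separates $y$ from $v$.
Hence $\lambda_v$ decreases at expected rate at least
\[m+\binom a2+\binom b2\ge\frac{m^2}4 .\]
By Jensen's inequality, the nonincreasing function $g(h)=\E[\lambda_v(t+h)]$ satisfies $g'\le-g^2/4$ almost everywhere.
While $g$ is positive, $1/g$ is thus nondecreasing with derivative at least $1/4$ almost everywhere, which gives $1/g(h)\ge h/4$.
\end{proof}

\begin{lemma}\label{lem:lost}
The expected number of lost pairs is at most $97|F|$.
\end{lemma}
\begin{proof}
Elements of degree zero never die, so the sums below range over elements of positive degree.
An element $w$ becomes used with probability at most $1/d_w$.
So the expected number of pairs whose elements are killed by the same pivot is at most $\sum_w\binom{d_w}2/d_w\le|F|$.

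Fix a tournament, and consider the other pairs $\{v,v'\}$ that share a segment in it just before the later death.
Name the elements so that $v$ dies no later than $v'$.
Let $h_v(t)=\sqrt{t/d_v}$.
Note that $v$ is killed at rate at most $d_v$, and only before time $1/d_v$.

\emph{Case 1: $v$ dies at its deadline.}
Then $v'$ is counted by $\lambda_v(1/d_v)$.
By Lemma~\ref{lem:decay}, the expected number of such $v'$ is at most $4d_v$.

\emph{Case 2: $v$ is killed at time $t$, and $v'$ dies at time $t+h_v(t)$ or later.}
Then $v'$ is counted by $\lambda_v(t+h_v(t))$.
We apply Lemma~\ref{lem:decay} to the state just after $v$ is killed.
The expected number of such $v'$ is at most
\[\int_0^{1/d_v}d_v\cdot\frac4{h_v(t)}\,dt=8d_v .\]

\emph{Case 3: $v$ is killed at time $t$, and $v'$ dies after $t$ but before $t+h_v(t)$.}
Just before time $t$, the two elements are live and share a segment.
Given the state just after time $t$, the probability that a live $v'$ dies before $t+h_v(t)$ is at most $(t+h_v(t))d_{v'}$.
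Indeed, if this bound is less than $1$, then the deadline of $v'$ comes later, and the clock of one of its $d_{v'}$ neighbors must ring in the meantime.
So the expected total number of pairs in this case is at most
\[\E\int_0^\infty\sum_{(v,v')}\Bigl(t\,d_vd_{v'}+\sqrt{t}\,d_v^{1/2}d_{v'}\Bigr)\,dt,\]
where the sum is over ordered pairs of distinct elements that are live and share a segment just before time $t$.
We use $2xy\le x^2+y^2$ and $x^{1/2}y+y^{1/2}x\le x^{3/2}+y^{3/2}$.
The sum is then at most
\[\sum_{v:\ t\le 1/d_v}\bigl(t\,d_v^2+\sqrt t\,d_v^{3/2}\bigr)\lambda_v(t).\]
Since $\E[\lambda_v(t)]\le4/t$, this case contributes at most
\[\sum_v\int_0^{1/d_v}\bigl(4d_v^2+4d_v^{3/2}t^{-1/2}\bigr)\,dt=\sum_v12d_v .\]

The three cases give $24\sum_vd_v=48|F|$ for each tournament.
The total is $|F|+2\cdot48|F|=97|F|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:potential} and~\ref{lem:lost}, the output has at most $99|F|$ clashes in expectation.
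This gives $\opt\le99\,\opt_2$.
By Markov's inequality, a run ends with at most $100|F|$ clashes with probability at least $1/100$, and we repeat until this happens.
A run depends only on the relative order of the clocks and deadlines.
This order can be sampled in expected polynomial time by generating random bits as they are needed.
\end{proof}

\begin{corollary}\label{cor:alg}
\prb{Dissimilar Pair of Rankings} has a randomized polynomial-time $O(\sqrt{\log n})$-approximation.
It also has an algorithm that either correctly reports $\opt>s$ or finds rankings satisfying $\Sigma_1,\Sigma_2$ with at most $100s$ clashes, in expected time $2.3146^s$ times a polynomial.
\end{corollary}
\begin{proof}
We follow the construction of~\cite{Gima}.
Write $\varphi_{\Sigma_1}$ on variables $x$ and $\varphi_{\Sigma_2}$ on variables $y$ as hard clauses.
For each pair that is not fixed, add the soft clauses $x_{uv}\lor y_{uv}$ and $\neg x_{uv}\lor\neg y_{uv}$.
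The number of violated soft clauses is the number of clashes.
We now run one of the two algorithms in Section~\ref{sec:prelim} and apply Theorem~\ref{thm:main}.
For the approximation algorithm, we repeat each hard clause $n^2$ times.
If its output violates a hard clause, we replace it by any assignment satisfying the hard clauses, which is cheaper.
\end{proof}

\section{Fixed-parameter tractability for linear extensions}\label{sec:fpt}
We now solve the case of one poset exactly.

\begin{theorem}\label{thm:fpt}
\prb{Dissimilar Pair of Linear Extensions} can be solved deterministically in time $f(s)n^{O(1)}$ for a computable function $f$.
\end{theorem}

We view strict partial orders as digraphs, and let $\D$ be the class of those of dimension at most two.
A \emph{solution} is a set $S$ of at most $s$ new arcs such that $P\cup S\in\D$, and $V(S)$ denotes the set of their ends.
A solution exists if and only if $\opt\le s$.
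For a digraph $D$, let $G(D)$ be the graph whose edges are the pairs joined by no arc, and put $G=G(P)$.
A strict partial order $D$ is in $\D$ if and only if $G(D)$ is a comparability graph, that is, has a transitive orientation~\cite{DM}.
This can be tested in polynomial time.

A vertex is \emph{uniform} to a set if it is adjacent to all or none of its members.
A \emph{module} is a set to which all other vertices are uniform.
A set is \emph{co-connected} if it is connected in the complement graph.
A \emph{strand} is a sequence $v_1,\dots,v_\ell$ that forms an induced path in the graph or in its complement; its \emph{inner} vertices are $v_2,\dots,v_{\ell-1}$.
A strand with at least four vertices is connected and co-connected, and every module containing two of its vertices contains all of them.
We use the following classical facts.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(F1)] If a graph has an orientation in which $a\to b\to c$ implies that $a$ and $c$ are adjacent, then it is a comparability graph~\cite{GH}.
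\item[(F2)] In a connected and co-connected graph with at least two vertices, the maximal proper modules partition the vertex set.
Any two transitive orientations either coincide on all edges between different parts or are opposite on all of them~\cite{Gallai}.
\item[(F3)] Every minimal non-comparability graph consists of a strand and at most seven other vertices, each of which is uniform to the inner vertices of the strand.
This is read off from Gallai's list of these graphs~\cite{Gallai}.
The list also shows that comparability graphs are definable in monadic second-order logic (MSO) with vertex-set quantifiers~\cite{Courcelle}.
\end{itemize}

\paragraph{A reference pair.}
We first solve the relaxation and reject if $\opt_2>s$.
Otherwise, let $X$ be the set of at most $2s$ elements that lie in clashes of the two tournaments found.
Pivot both at all elements outside $X$.
By Lemma~\ref{lem:safe}, this creates no clash.
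Then pivot at the elements of $X$, which changes only pairs inside $X$.
We obtain linear extensions $L_1,L_2$ all of whose clashes lie inside $X$.

Let $\partial$ be the cut function of the multigraph that joins the consecutive elements of $L_1$ and the consecutive elements of $L_2$.
Put $c=16s+4$.
Two disjoint sets are \emph{tied} if every set $U$ with $\partial(U)\le c$ that contains one of them contains at least two elements of the other.
Minimum cut computations either confirm that two sets are tied or find a violating set $U$.
The next lemma says that a solution gains nothing by modifying a strand between tied ends.

\begin{lemma}\label{lem:tied}
Let $R\subseteq V\setminus X$ be a strand of $G$.
Let $Q$ and $Q'$ be a prefix and a suffix of $R$ that are tied, have at least five vertices each, and have at least one vertex between them.
Let $S$ be a solution with $V(S)\cap(Q\cup Q')=\emptyset$, and let $\prec$ be a transitive orientation of $G(P\cup S)$.
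\begin{itemize}\setlength{\itemsep}{0pt}
\item[\textup{(i)}] The restriction of $\prec$ to $Q\cup Q'$ extends to a transitive orientation of $G[R]$.
\item[\textup{(ii)}] If $u\notin R$ is adjacent in $G$ to all inner vertices of $R$, then $\prec$ directs all edges between $u$ and the inner vertices in $Q\cup Q'$ in the same way.
\end{itemize}
\end{lemma}
\begin{proof}
Let $u$ be as in (ii), or any vertex of $Q$ for the proof of (i).
The rankings $L_1,L_2$ have no clash inside $(V\setminus X)\cup\{u\}$, so $L_1$ orients $G$ transitively on this set.
Let $V'=(V\setminus(X\cup V(S)))\cup\{u\}$.
Both $L_1$ and $\prec$ orient $G[V']$ transitively.

Let $N$ be the smallest module of $G[V']$ containing $Q$.
It is connected and co-connected, as otherwise its component or co-component containing $Q$ would be a smaller module.
Let $z\in V'\setminus N$.
If $z$ is comparable to all of $N$, it lies between no two incomparable elements of $N$ in either ranking.
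If $z$ is incomparable to all of $N$, it lies between no two comparable elements of $N$, because there are no clashes in $V'$.
Hence $N$ is an interval of both rankings restricted to $V'$.
As $|V\setminus V'|\le4s$, we get $\partial(N)\le 4(4s+1)=c$.

Since $Q$ and $Q'$ are tied, $N$ contains two vertices of $Q'$ and therefore all of $Q'$.
By symmetry, $N$ is also the smallest module containing $Q'$.
So no proper module of $G[N]$ contains two vertices of $Q$ or two of $Q'$.
Nor does one contain both $a\in Q$ and $b\in Q'$, since it would also contain a vertex next to $a$ along $Q$.
Thus the vertices of $Q\cup Q'$ lie in distinct parts of the partition of $N$ given by (F2).
On the edges between different parts, $\prec$ coincides with $L_1$ or with its reverse, which proves (i).

For (ii), note that a transitive orientation directs the edges from a vertex to a co-connected set of its neighbors in the same way.
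If $u\notin N$, we apply this to $N$ and are done.
Let $u\in N$.
Then $L_1$ directs all edges from $u$ to the inner vertices of $R$ in the same way, and $\prec$ does so within $Q$ and within $Q'$.
At most one vertex of $Q\cup Q'$ lies in the part of $u$, so (F2) shows that the directions for $Q$ and $Q'$ coincide.
\end{proof}

\paragraph{Witnesses and contexts.}
A \emph{witness} in a digraph $D$ is a pair $(\Omega,R)$ of one of the following forms.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] $|\Omega|\le3$, $R=\emptyset$, and $D[\Omega]$ is not a strict partial order.
\item[(b)] $G(D)[\Omega]$ is not a comparability graph, and it consists of the strand $R$ and at most seven other vertices, each uniform to the inner vertices of $R$.
\end{itemize}
By (F3), $D\notin\D$ if and only if $D$ has a witness, and one can then be found in polynomial time.

Let $J$ be a digraph with vertex labels from $\{1,\dots,t\}$.
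A \emph{context} $K$ is a digraph that also specifies, for each of its vertices and each label, the arcs between that vertex and all vertices with that label.
We write $J\oplus K$ for the resulting digraph on the disjoint union.
The \emph{trace} of a witness in $J\oplus K$ consists of $\Omega\cap V(J)$, $R\cap V(J)$, and a flag saying whether $R$ is a path in the graph or in its complement.

\begin{lemma}\label{lem:context}
There is a computable function $\nu$ with the following property.
If $J\oplus K\notin\D$, then some context $C$ with at most $\nu(t)$ vertices satisfies $J\oplus C\notin\D$, and for every labeled digraph $J'$, each trace of a witness in $J'\oplus C$ is the trace of a witness in $J'\oplus K$.
\end{lemma}
\begin{proof}
Take a witness $(\Omega,R)$ in $J\oplus K$, of form (a) if possible, and let $K_0$ be the part of $K$ inside $\Omega$.
Then $K_0$ has all required properties except perhaps the size bound.
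This settles form (a).

Otherwise $J\oplus K$ is a strict partial order.
On $R=v_1,\dots,v_\ell$, either the arcs join only consecutive vertices, or they join exactly the nonconsecutive ones.
In the latter case they are $(v_i,v_j)$ for $j\ge i+2$, up to reversing $R$; for $\ell\ge4$ this follows from (F2).
Encode $K_0$ as a word that lists its at most seven vertices outside $R$ and then its vertices of $R$ in order.
The letter of a vertex records the flag, which of the seven vertices it is (if any), its arcs to those vertices, to each label, and to the preceding position, and whether it is next to the preceding position along $R$.
The alphabet depends only on $t$, and $K_0$ is defined from the word by quantifier-free formulas using order and successor.

For any $J'$, mark a prospective trace by unary predicates.
The existence of a witness with this trace is an MSO property of the disjoint union of $J'$ and the word, with quantifier rank $r$ computable from $t$.
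By the Feferman--Vaught theorem (see~\cite{Makowsky}), its truth is unchanged if we replace the word by one satisfying the same MSO sentences of rank $r$.
This equivalence of words respects concatenation and has a computably bounded number of classes.
Repeatedly deleting the part between two equivalent prefixes gives an equivalent word of computably bounded length, and this word defines $C$.
\end{proof}

\paragraph{Profiles.}
Let $M\subseteq V$ satisfy $\partial(M)\le2c$.
In each of $L_1,L_2$, the set $M$ has at most $c+1$ maximal intervals.
The \emph{type} of $v\in M\setminus X$ is the pair of intervals containing it, and each element of $M\cap X$ has a type of its own.
The type of $v$ determines its relation in $P$ to every element outside $M$.

For a set $Z\subseteq M$ of at most $2s$ elements, listed in some fixed order, let $J_Z$ be $P[M\setminus Z]$ with each vertex labeled by its type and its relations to the elements of $Z$.
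There are at most $t=((c+1)^2+2s)3^{2s}$ labels.
Call a context \emph{small} if it has at most $\nu(t)$ vertices.
The \emph{profile} of $Z$ consists of the list of types of its elements, the relations among them, and the set of small contexts $C$ with $J_Z\oplus C\notin\D$.
The number of profiles is at most $g(s)$ for a computable function $g$.
Put $q=2s\,g(s)+3$.

\begin{lemma}\label{lem:exchange}
Let $S$ be a solution with $V(S)\cap M=Z$, and let $Z'\subseteq M$ have the same profile as $Z$.
Replacing each element of $Z$ in $S$ by the corresponding element of $Z'$ gives a solution $S'$.
\end{lemma}
\begin{proof}
The types and mutual relations agree, so up to isomorphism there is one context $K$ with $P\cup S=J_Z\oplus K$ and $P\cup S'=J_{Z'}\oplus K$.
If $J_{Z'}\oplus K\notin\D$, take $C$ from Lemma~\ref{lem:context}.
Equality of the profiles gives $J_Z\oplus C\notin\D$.
Hence $J_Z\oplus K$ has a witness, a contradiction.
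\end{proof}

\begin{lemma}\label{lem:enum}
Let $W\subseteq M$.
In time $f(s)n^{O(1)}$, for a computable function $f$, one can find either
\begin{itemize}\setlength{\itemsep}{0pt}
\item a set $U$ with $\partial(U)\le c$, $|W\cap U|>q$, and $|W\setminus U|>q$; or
\item a family of subsets of $W$, each of size at most $2s$, that contains $V(S)\cap M$ for every inclusion-minimal solution $S$ with $V(S)\cap M\subseteq W$.
\end{itemize}
\end{lemma}
\begin{proof}
We grow sets $Z\subseteq W$ by branching, starting from $Z=\emptyset$.
For each small context $C$ with $J_Z\oplus C\notin\D$, compute a witness $(\Omega,R)$.
Its \emph{pieces} are the maximal consecutive parts of $R$ inside $M\setminus(Z\cup X)$.
They are determined by the trace, and there are at most $\nu(t)+2s+1$ of them.
A piece is \emph{long} if it has more than $2(q+2)$ elements of $W$.
Its \emph{ends} are then its shortest prefix and suffix containing $q+2$ elements of $W$ each, and the rest is its \emph{middle}.
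If the ends of some long piece are not tied, we obtain the first outcome.

Otherwise, let $B_Z$ consist of the elements of $W\setminus Z$ that lie in one of the computed witnesses but outside its middles.
Its size is bounded by a computable function of $s$.
We branch on adding one element of $B_Z$ to $Z$, up to depth $2s$, and output all sets $Z$ that arise.
Let $S$ be as in the statement with $Z\subsetneq V(S)\cap M$.
It suffices to show that $B_Z$ meets $Y=(V(S)\cap M)\setminus Z$.
Suppose that it does not.

Delete from $S$ all arcs with an end in $Y$, and let $D$ be the union of $P$ and the remaining arcs.
Then $D=J_Z\oplus K$ for some context $K$, and $D\notin\D$ by minimality.
By Lemma~\ref{lem:context}, $D$ has a witness $(\Omega,R)$ with the same trace as one that we computed.
Let $\Omega_0$ be $\Omega$ without the middles.
It avoids $Y$, so $D$ and $P\cup S$ coincide on $\Omega_0$.
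Hence the witness has form (b).
We will contradict this by orienting $G(D)[\Omega]$ as in (F1).

Let $\prec$ be a transitive orientation of $G(P\cup S)$.
The ends of each long piece avoid $V(S)$, and $G(D)$ agrees with $G$ on all pairs that meet the piece.
So Lemma~\ref{lem:tied} applies.
Orient the edges inside $\Omega_0$ by $\prec$, and those inside each long piece by Lemma~\ref{lem:tied}(i).
Every vertex of $\Omega$ outside a piece is uniform to the inner vertices of that piece.
We can therefore orient each remaining edge like the edge obtained by replacing its middle vertices with the second vertices of their pieces.
By Lemma~\ref{lem:tied}(ii), every vertex outside a long piece now has the same relation, including direction, to all its inner vertices.

Suppose that some triple violates the condition in (F1), and choose one with the fewest middle vertices.
It has a middle vertex, say in the piece $v_1,\dots,v_\ell$, and it is not contained in that piece.
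If it has only one vertex in the piece, replace that vertex by $v_2$.
If it has two inner vertices in the piece, replace them by two of $v_2,v_3,v_4$ with the same mutual relation; these three span both an edge and a non-edge.
If it contains $v_1$ or $v_\ell$, replace the middle vertex by $v_3$ or $v_{\ell-2}$, respectively.
The last replacement preserves directions because $\{v_3,\dots,v_{\ell-2}\}$ is co-connected.
In each case we get a violating triple with fewer middle vertices.
So there is no such triple, and $G(D)[\Omega]$ is a comparability graph, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
We maintain a set $H$, initially $V$, such that if a solution exists, then one with $V(S)\subseteq H$ exists.
If $|H|\le q$, we try all sets of at most $s$ arcs inside $H$.
Otherwise we shrink $H$ as follows.

Start with $M=V$ and apply Lemma~\ref{lem:enum} to $W=H\cap M$.
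If it returns a set $U$, replace $M$ by whichever of $M\cap U$ and $M\setminus U$ has the smaller cut, and repeat.
Every cut function of a multigraph satisfies
\[\partial(M\cap U)+\partial(M\setminus U)\le\partial(M)+2\partial(U).\]
So $\partial(M)\le2c$ and $|H\cap M|>q$ remain true, while $M$ gets smaller.
After at most $n$ rounds, the lemma returns a family.
Keep one member of it for each profile that occurs, and delete from $H$ the elements of $M$ that lie in no kept member.
At most $2s\,g(s)<q$ elements of $M$ remain, so $H$ shrinks.
Applying Lemma~\ref{lem:exchange} to an inclusion-minimal solution inside the old set $H$ shows that the invariant is preserved.
There are at most $n$ such reductions.
\end{proof}

\section{Approximation algorithms for crossings and linear arrangements}\label{sec:appl}
Reversing the second ranking turns dissimilar pairs into similar ones, so our problem contains several layout problems.
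A \emph{two-layer drawing} of a bipartite graph places its two sides on two parallel lines, in orders of our choice, and draws the edges as straight segments.

\begin{corollary}\label{cor:cross}
Minimizing the number of crossings in a two-layer drawing of an $n$-vertex bipartite graph has a randomized polynomial-time $O(\sqrt{\log n})$-approximation.
\end{corollary}
\begin{proof}
Let $A$ and $B$ be the sides.
We rank the edges, with no precedence constraints.
The edges at each vertex of $A$ form a block of $\Sigma_1$, and those at each vertex of $B$ form a block of $\Sigma_2$.
Given a drawing, let $L_1$ sort the edges by their ends in $A$ and then in $B$.
Let $L_2$ be the reverse of the order that sorts them by their ends in $B$ and then in $A$.
The clashes are exactly the crossings.
Conversely, for any feasible pair, $L_1$ and the reverse of $L_2$ induce orders of $A$ and $B$ in which every crossing is a clash.
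So Corollary~\ref{cor:alg} applies.
\end{proof}

For a single ranking with a submodular cost, pivoting loses nothing.
For $\gamma\colon2^V\to\mathbb Q$ and a tournament $T$, let $\hat\gamma(T)=\sum_{z\in V}\gamma(\In(z))$.

\begin{lemma}\label{lem:submod}
Let $\gamma$ be submodular and computable in polynomial time.
From any tournament $T$ one can compute in polynomial time a ranking $L$ with $\hat\gamma(L)\le\hat\gamma(T)$.
\end{lemma}
\begin{proof}
Let $\Delta_w$ be the change in $\hat\gamma$ caused by a pivot at $w$.
For each arc $z\to w$, a pivot at $w$ replaces $\In(z)$ by $\In(z)\cap\In(w)$, and a pivot at $z$ replaces $\In(w)$ by $\In(z)\cup\In(w)$.
Hence
\[\sum_w\Delta_w=\sum_{z\to w}\Bigl(\gamma(\In(z)\cap\In(w))+\gamma(\In(z)\cup\In(w))-\gamma(\In(z))-\gamma(\In(w))\Bigr)\le0 .\]
An element that has already been a pivot forms a segment by itself and has $\Delta_w=0$.
So, as long as other elements remain, one of them has $\Delta_w\le0$, and we pivot at it.
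After $n$ steps the tournament is a ranking.
\end{proof}

In \prb{Minimum Linear Arrangement}, we are given a graph $(V,E)$ and seek a bijection $\pi\colon V\to\{1,\dots,n\}$ minimizing $\sum_{\{u,v\}\in E}|\pi(u)-\pi(v)|$.

\begin{theorem}\label{thm:mla}
\prb{Minimum Linear Arrangement} has a randomized polynomial-time $O(\sqrt{\log n})$-approximation.
\end{theorem}
\begin{proof}
Let $\gamma$ be the cut function of the graph, which is submodular.
For a ranking $L$, the value $\hat\gamma(L)$ is the cost of the arrangement.
In any tournament, an edge $\{u,v\}$ is cut by exactly one of $\In(u)$ and $\In(v)$.
For $z\notin\{u,v\}$, it is cut by $\In(z)$ if and only if $x_{uz}\ne x_{vz}$.
Thus $\hat\gamma(T)-|E|$ is the number of clauses that $T$ violates in the $2$CNF formula
\[\bigwedge_{\{u,v\}\in E}\ \bigwedge_{z\notin\{u,v\}}(x_{uz}\Rightarrow x_{vz})\land(x_{vz}\Rightarrow x_{uz}).\]
This formula has fewer than $n^2$ variables.
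We run the approximation algorithm for \prb{Min 2CNF Deletion} on it and apply Lemma~\ref{lem:submod}.
\end{proof}

We close with two questions.
By Proposition~\ref{prop:gap} and Theorem~\ref{thm:main}, the supremum of $\opt/\opt_2$ lies between $7/6$ and $99$, and we do not know its value.
We also do not know whether \prb{Dissimilar Pair of Linear Extensions} can be solved exactly in time $2^{O(s)}n^{O(1)}$, as its counterpart for $2$CNF formulas can.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{ACMM} A. Agarwal, M. Charikar, K. Makarychev, Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. STOC 2005.
\bibitem{ACN} N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. \emph{J. ACM} 55(5), 2008.
\bibitem{AM} C. Amb\"uhl, M. Mastrolilli. Single machine precedence constrained scheduling is a vertex cover problem. \emph{Algorithmica} 53, 2009.
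\bibitem{Arrighi} E. Arrighi, H. Fernau, D. Lokshtanov, M. de Oliveira Oliveira, P. Wolf. Diversity in Kemeny rank aggregation: a parameterized approach. IJCAI 2021.
\bibitem{Baste} J. Baste, M. R. Fellows, L. Jaffke, T. Masa\v{r}\'ik, M. de Oliveira Oliveira, G. Philip, F. A. Rosamond. Diversity of solutions: an exploration through the lens of fixed-parameter tractability theory. \emph{Artif. Intell.} 303, 2022.
\bibitem{BM} G. Brightwell, M. Massow. Diametral pairs of linear extensions. \emph{SIAM J. Discrete Math.} 27(2), 2013.
\bibitem{CHKR} M. Charikar, M. T. Hajiaghayi, H. Karloff, S. Rao. $\ell_2^2$ spreading metrics for vertex ordering problems. \emph{Algorithmica} 56, 2010.
\bibitem{CCHPP} R. Chitnis, M. Cygan, M. Hajiaghayi, M. Pilipczuk, M. Pilipczuk. Designing FPT algorithms for cut problems using randomized contractions. \emph{SIAM J. Comput.} 45(4), 2016.
\bibitem{Courcelle} B. Courcelle. The monadic second-order logic of graphs XV: on a conjecture by D. Seese. \emph{J. Appl. Log.} 4, 2006.
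\bibitem{DDF} J.-P. Doignon, A. Ducamp, J.-C. Falmagne. On realizable biorders and the biorder dimension of a relation. \emph{J. Math. Psych.} 28(1), 1984.
\bibitem{DHS} D. D\"urrschnabel, T. Hanika, G. Stumme. Drawing order diagrams through two-dimension extension. arXiv:1906.06208.
\bibitem{DM} B. Dushnik, E. W. Miller. Partially ordered sets. \emph{Amer. J. Math.} 63(3), 1941.
\bibitem{FL} U. Feige, J. R. Lee. An improved approximation ratio for the minimum linear arrangement problem. \emph{Inform. Process. Lett.} 101, 2007.
\bibitem{FR} S. Felsner, K. Reuter. The linear extension diameter of a poset. \emph{SIAM J. Discrete Math.} 12(3), 1999.
\bibitem{Gallai} T. Gallai. Transitiv orientierbare Graphen. \emph{Acta Math. Acad. Sci. Hungar.} 18, 1967.
\bibitem{GH} A. Ghouila-Houri. Caract\'erisation des graphes non orient\'es dont on peut orienter les ar\^etes de mani\`ere \`a obtenir le graphe d'une relation d'ordre. \emph{C. R. Acad. Sci. Paris} 254, 1962.
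\bibitem{Gima} T. Gima, Y. Iwamasa, Y. Kobayashi, K. Kurita, Y. Otachi, R. Saito. Computing diverse pair of solutions for tractable SAT. arXiv:2412.04016.
\bibitem{KTh} K. Kawarabayashi, M. Thorup. The minimum $k$-way cut of bounded size is fixed-parameter tractable. FOCS 2011.
\bibitem{Khot} S. Khot. On the power of unique 2-prover 1-round games. STOC 2002.
\bibitem{KT} E. M. Kornaropoulos, I. G. Tollis. Weak dominance drawings and linear extension diameter. arXiv:1108.1439.
\bibitem{LNRRS} D. Lokshtanov, N. S. Narayanaswamy, V. Raman, M. S. Ramanujan, S. Saurabh. Faster parameterized algorithms using linear programming. \emph{ACM Trans. Algorithms} 11(2), 2014.
\bibitem{Makowsky} J. A. Makowsky. Algorithmic uses of the Feferman--Vaught theorem. \emph{Ann. Pure Appl. Logic} 126, 2004.
\bibitem{Misra} N. Misra, H. Mittal, A. Rai. On the parameterized complexity of Diverse SAT. ISAAC 2024; arXiv:2412.09717.
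\bibitem{OAI} OpenAI. Constant-factor hardness of Min-UnCut. Preprint, github.com/openai/math, 2026.
\bibitem{SSSV} F. Shahrokhi, O. S\'ykora, L. A. Sz\'ekely, I. Vr\v{t}o. On bipartite drawings and the linear arrangement problem. \emph{SIAM J. Comput.} 30(6), 2001.
\end{thebibliography}

\end{document}
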